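# Integral curves from averaged eigenvectors: when noisy diffusion tensors can be diagonalized before smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** Fibers in diffusion tensor imaging can be traced by smoothing noisy tensors and then taking leading eigenvectors, or by taking leading eigenvectors first and smoothing those. We ask for which noise laws the second order recovers the fibers. The noise is additive, centered and i.i.d. across locations, with a density and three moments. We prove that tracing by the mean dyadic tensor is consistent for all smooth fields with a simple leading eigenvalue if and only if the traceless part of the noise has a rotation invariant law. The proof rests on an inversion theorem: the expected largest eigenvalue of signal plus noise, as a function of the signal, determines that law. In odd dimensions an explicit differential operator recovers its density. When the noise comes from finitely many independent channels, every rule in a class containing the dyadic, sign-aligned and Karcher means is inconsistent for some straight fiber, unless the traceless noise is both rotation invariant and Gaussian. With six gradient directions of equal noise variance in three dimensions, this forces the icosahedral scheme. In the invariant Gaussian case, dyadic averaging inflates the asymptotic variance of the estimated direction by a factor bounded in terms of the dimension alone. In the plane the best bound is $4/\pi$.

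## 1 Introduction

Consider an unknown field $M(x)$ of positive definite $d\times d$ matrices on a bounded set $G\subset\mathbb R^d$, $d\ge2$, and write $v(A)$ for the leading unit eigenvector of $A$. A fiber is a solution of

$$\frac{dx(t)}{dt}=v(M(x(t))),\qquad x(0)=a. \tag{1}$$

It is to be estimated from noisy tensors

$$\tilde M_j=M(X_j)+\Gamma_j,\qquad j=1,\dots,n. \tag{2}$$

Two operations turn these data into a direction field: smoothing and diagonalization. Our goal is to determine when diagonalization may come first.

In diffusion tensor imaging (DTI), $\tilde M_j$ is the least squares fit at one voxel, and both orders are in use. Koltchinskii et al. (2007) smooth noisy vectors. Their theory, like its recent extension by Oh and Sakhanenko (2026), assumes that the vectors are centered at the true field. Noisy axes are also averaged through the mean dyadic tensor (Basser and Pajevic 2000; Jones 2003) or through Karcher means (Wong et al. 2016).

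Carmichael and Sakhanenko (2016) smooth the tensors and prove asymptotic normality of the resulting curve. They point out that tensor noise does not yield additive eigenvector noise, relate the two models by linearization, and compare the covariances of the two estimators. Their comparison raises a prior question: do the two estimators converge to the same curve?

Some sufficient conditions are known. Fan et al. (2019, Theorem 2) use a sign symmetry to show that averaged eigenprojectors of sample covariance matrices have the correct eigenvectors. Garber et al. (2017) give an example in which averaged eigenvectors are biased. In DTI, simulations show that bias depends on the gradient scheme (Goodlett et al. 2007). Icosahedral schemes and spherical designs are known to make the propagation of noise independent of orientation (Batchelor et al. 2003; Gasbarra et al. 2017). We know of no earlier characterization of the noise laws for which eigenvector averaging is valid.

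We give such a characterization in every dimension and at a fixed noise level. For dyadic averaging, the whole law of the traceless noise must be rotation invariant. No small-noise expansion can prove this, since there are laws that fail and yet have all the moments of an invariant law. We instead compute the Fourier transform of the largest eigenvalue and use it to recover the noise law from the mean dyadic tensor. For $d=2$ this recovery is the theorem of Koltchinskii (1997) that the spatial distribution function determines a distribution. Konen (2025) gives local inversion formulas for that function in odd dimensions. Both results concern the Euclidean norm, and for $d\ge3$ the largest eigenvalue is not a norm. A second argument handles general averaging rules when the noise comes from independent channels.

Sections 2–4 give the notation, the estimators and the conditions. Section 5 contains the main results. Section 6 compares variances with tensor smoothing, Sect. 7 gives examples, and Sect. 8 discusses limitations. The proofs are in the Appendix.

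## 2 Notation and framework

A star denotes transposition. Symmetric matrices carry the inner product $\langle A,H\rangle=\operatorname{tr}AH$, its norm $|A|$, and the associated Lebesgue measure. Let $V$ be the subspace of traceless matrices and $A^\circ=A-d^{-1}(\operatorname{tr}A)I$. The largest eigenvalue of $A$ is $\lambda(A)$. The angle between the lines spanned by unit vectors $w$ and $u$ is $\angle(w,u)\in[0,\pi/2]$.

Eigenvectors are unaffected by multiples of $I$, so only $\Gamma^\circ$ matters. For the same reason, positive definiteness of $M$ is no restriction. We call the noise *isotropic* if $R\Gamma^\circ R^*$ has the law of $\Gamma^\circ$ for every orthogonal $R$. Its covariance is isotropic if, for some $\tau\geq 0$,

$$\operatorname{Var}\langle H,\Gamma\rangle=2\tau^2|H|^2,\qquad H\in V. \tag{3}$$

With $u=v(M+\Gamma)$, define the mean dyadic tensor and the mean largest eigenvalue by

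$$Q(M)=\mathbb E\,uu^*,\qquad F(M)=\mathbb E\,\lambda(M+\Gamma^\circ).$$

Our main example of (2) is the following. After scaling, the log-signals for unit gradient directions $b_1,\dots,b_N$ are

$$y_k=b_k^*Mb_k+\sigma_k\xi_k+\sigma_0\xi_0,\qquad k=1,\dots,N. \tag{4}$$

The $\xi_k$ are independent, with densities, mean zero, variance one and finite third moments. We take $\sigma_k>0$ for $k\ge1$. The common term $\sigma_0\xi_0$ accounts for the baseline image. The matrices $P_k=b_kb_k^*$ span the symmetric matrices, and $\tilde M$ is the ordinary least squares fit.

## 3 Estimation procedures

Put $K_j(x)=(nh_n^d)^{-1}K((x-X_j)/h_n)$ for a kernel $K$ and a bandwidth $h_n$. The estimator of Carmichael and Sakhanenko follows the leading eigenvector of $\hat M_n(x)=\sum_jK_j(x)\tilde M_j$.

For the opposite order we need a *loss* $\ell$. By this we mean an even $C^\infty$ function with $\ell''(0)>0$ and $\ell''\ge0$ on $[0,\pi/4]$.

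Step (i): *Diagonalization.* Compute $u_j=v(\tilde M_j)$.

Step (ii): *Averaging.* At each $x$, minimize over unit vectors $w$ the function

$$L_n(x,w)=\sum_jK_j(x)\,\ell(\angle(w,u_j)).$$

Step (iii): *Tracing.* Take an absolutely continuous curve $\hat X_n$ from $a$ whose velocity minimizes $L_n(\hat X_n(t),\cdot)$ for almost every $t$. Where the minimizing line is unique, keep the velocity continuous, with initial sign matching that of $x'(0)$.

Three losses are standard.

- $\ell(\alpha)=\sin^2\alpha$ gives the *dyadic estimator*, which follows the leading eigenvector of $\hat Q_n(x)=\sum_jK_j(x)u_ju_j^*$.
- $\ell(\alpha)=1-\cos\alpha$ gives the direction of the average of the $u_j$ after their signs are aligned.
- $\ell(\alpha)=\alpha^2$ gives the Karcher mean.

## 4 Foundations for main results

We use the following conditions.

(A1) $G$ is open and has volume one. The field $M(\cdot)$ is twice continuously differentiable and has a simple largest eigenvalue. The fiber (1), oriented continuously, stays in $G$ for $t\in[0,T]$, where $T>0$.

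(A2) The $X_j$ are independent and uniform in $G$. The $\Gamma_j$ are independent copies of a random symmetric matrix $\Gamma$, independent of the locations.

(A3) $\mathbb E\Gamma=0$, $\mathbb E|\Gamma|^3<\infty$, and $\Gamma^\circ$ has a density on $V$.

(A4) $K$ is a $C^2$ probability density with compact support and mean zero, and $nh_n^{d+3}\to\beta\in(0,\infty)$.

(A5) $\Gamma^\circ=\sum_k\xi_kA_k$ is a finite sum, with fixed $A_k\in V$ and independent real variables $\xi_k$.

Model (4) satisfies (A3) and (A5). Condition (A5) is used only where it is named. As in Carmichael and Sakhanenko (2016), the noise at a voxel stays fixed as $n$ grows.

Given the noise law, an estimator is *consistent* if, whenever (A1) holds, it exists on $[0,T]$ with probability tending to one and $\sup_{t\le T}|\hat X_n(t)-x(t)|\to0$ in probability.

Matrices with a repeated eigenvalue form a proper algebraic set. So do matrices with an eigenvector orthogonal to a given $w\neq0$, since they are the zeros of $\det(w,Aw,\dots,A^{d-1}w)$. Both sets are invariant under adding multiples of $I$, so under (A3) the matrix $M+\Gamma$ avoids them almost surely. The function $\lambda$ is Lipschitz and has gradient $vv^*$ where it is simple. Dominated convergence therefore shows that $Q$ is continuous and

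$$\nabla F=Q. \tag{5}$$

Let $M$ have a simple largest eigenvalue, and let $v=v(M)$. Choose the sign of $u=v(M+\Gamma)$ so that $u^*v=\cos\alpha\ge0$. The *drift* is

$$D_\ell(M)=\mathbb E\Big[\frac{\ell'(\alpha)}{\sin\alpha}\,(u-v\cos\alpha)\Big]. \tag{6}$$

By dominated convergence again, $-D_\ell(M)$ is the spherical gradient at $w=v$ of $L(M,w)=\mathbb E\,\ell(\angle(w,u))$.

For the dyadic loss, $D_\ell=2(I-vv^*)Q(M)v$. For $\ell=1-\cos\alpha$, we have $D_\ell=(I-vv^*)\mathbb Eu$. Thus, even with correctly chosen signs, the field smoothed by Koltchinskii et al. (2007) is parallel to the fiber only when this drift vanishes.

## 5 Main results

We begin with four lemmas. Let

$$\kappa_d=d^{-1/2}\int_{S>0}e^{-\operatorname{tr}S}\,dS .$$

The multivariate gamma integral gives $\kappa_3=\pi^2\sqrt{2/3}$.

**Lemma 1** *For $s>0$ and $\Theta\in V$ with eigenvalues $\theta_1,\dots,\theta_d$,*

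$$\int_Ve^{-s\lambda(A)-i\langle\Theta,A\rangle}\,dA=s\kappa_d\prod_{j=1}^d\Big(\frac sd-i\theta_j\Big)^{-(d+1)/2},$$

*where the powers are principal values.*

**Lemma 2** *Suppose (A1)–(A4) hold, the field is a constant $M$, and $D_\ell(M)\ne0$. Then there is $c>0$ such that, with probability tending to one, every curve produced by Step (iii) satisfies $\sup_{t\le T}|\hat X_n(t)-x(t)|\ge c$.*

Let $M$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Put $g_k=\lambda_1-\lambda_k$ and $\Gamma_{jk}=e_j^*\Gamma e_k$, and define

$$\Delta(M)=\sum_{k\ge2}\bigg(\frac{\mathbb E[(\Gamma_{kk}-\Gamma_{11})\Gamma_{1k}]}{g_k^2}+\sum_{j\ne1,k}\frac{\mathbb E[\Gamma_{1j}\Gamma_{jk}]}{g_jg_k}\bigg)e_k. \tag{7}$$

**Lemma 3** *(a) Under (A3), the drift for the noise $\varepsilon\Gamma$ is $\varepsilon^2\ell''(0)\Delta(M)+O(\varepsilon^3)$ as $\varepsilon\to0$.*

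*(b) For any centered $\Gamma$ with finite variance, $\Delta$ vanishes identically if and only if (3) holds.*

**Lemma 4** *Let $\ell$ be a loss and let $\gamma$ be an integrable complex random variable with a density. If $\mathbb E\,\ell'\big(\tfrac12\arg(1+\gamma/z)\big)=0$ for every complex $z\ne0$, then the law of $\gamma$ is rotation invariant.*

The first theorem is the inversion result. Write $\partial$ for the gradient operator on $V$. It is a traceless symmetric matrix of first order derivatives, so $\det\partial$ is an operator of order $d$.

**Theorem 1** *Let $d\ge2$ and $\mathbb E|\Gamma^\circ|<\infty$.*

*(a) The function $F$ on $V$, even if known only up to an additive constant, determines the law of $\Gamma^\circ$. Under (A3), so does $Q$.*

*(b) If $d$ is odd and $k=(d+1)/2$, then, as distributions on $V$,*

$$(\det\partial)^k\lambda=(-1)^{k+1}\kappa_d\,\delta_0 .$$

*In particular, if $d=3$ and $\Gamma^\circ$ has density $f$, then*

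$$f(-M)=-\frac1{\pi^2}\sqrt{\frac32}\;(\det\partial)^2F(M).$$

In three dimensions, then, the noise density at one point is a combination of fifth derivatives of the mean dyadic tensor at the opposite point. The next theorem answers our question for dyadic averaging.

**Theorem 2** *Suppose (A2)–(A4) hold. The following are equivalent:*

*(a) the dyadic estimator is consistent;*

*(b) $v(M)$ is an eigenvector of $Q(M)$ for every $M$ with a simple largest eigenvalue;*

*(c) the noise is isotropic.*

*If they fail, the estimator is inconsistent for some constant field. If they hold, $v(M)$ is the leading eigenvector of $Q(M)$, and its eigenvalue is simple.*

*Sketch of proof* By (5), condition (b) says that $F$ does not change when the leading eigenvector of $M$ is rotated towards another eigenvector. These rotations generate all rotations, so $F$ is invariant. Theorem 1 transfers the invariance to the noise.

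For noise with independent channels, changing the averaging rule does not help.

**Theorem 3** *Suppose (A2)–(A5) hold, and let $\ell$ be any loss. Then $D_\ell$ vanishes identically if and only if $\Gamma^\circ$ is Gaussian and satisfies (3). For every other noise law, the estimator based on $\ell$ is inconsistent for some constant field.*

*Gradient schemes* In model (4), condition (3) can be read off from the gradient directions. That designs suffice in part (a) below is known (Batchelor et al. 2003; Gasbarra et al. 2017). Theorem 3 makes the conditions in (a) and (b) necessary for consistency.

**Corollary 1** *Consider model (4).*

*(a) If $d\ge3$ and $\sigma_1=\dots=\sigma_N$, then (3) holds if and only if $\sum_k(b_k^*w)^4$ is constant on the unit sphere, that is, the points $\pm b_k$ form a spherical 4-design.*

*(b) If $N=d(d+1)/2$, then (3) holds if and only if there are numbers $\eta_k$ and $\tau>0$ with*

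$$(b_k^*b_l)^2=\eta_k+\eta_l\quad(k\ne l),\qquad \sigma_k^2=2\tau^2(1-2\eta_k). \tag{8}$$

*For equal variances this means that the gradient lines are equiangular. When $d=3$, they are the six diagonals of a regular icosahedron.*

*(c) Suppose the field is a constant $M$ and $\sigma_k=\varepsilon\exp(b_k^*Mb_k)$. Then for every gradient scheme, almost every $M$ and every loss, the drift is nonzero for all sufficiently small $\varepsilon>0$.*

The variances in (c) are those produced, to first order, by taking logarithms of signals with a common noise level.

## 6 Theoretical comparison with the Carmichael–Sakhanenko estimator

Under (A5), both orders can be consistent only for isotropic Gaussian noise. In that case we compare the two estimators of the fiber direction at a point $x$. Use the eigenbasis of $M=M(x)$, let $u_k$ now denote the coordinates of $u$, and put $p_k=\mathbb Eu_k^2$.

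**Proposition 1** *Suppose (A1)–(A4) hold and $\Gamma^\circ$ is Gaussian and satisfies (3). With signs matched to $e_1$, the vectors*

$$\sqrt{nh_n^d}\,\big(v(\hat M_n(x))-e_1\big)\qquad\text{and}\qquad\sqrt{nh_n^d}\,\big(v(\hat Q_n(x))-e_1\big)$$

*have centered normal limits with diagonal covariances, supported on $e_1^\perp$. For $k\ge2$ the $k$th variances are $\int K^2$ times, respectively,*

$$\frac{\tau^2}{g_k^2}\qquad\text{and}\qquad\frac{\mathbb Eu_1^2u_k^2}{(p_1-p_k)^2}.$$

*The ratio of the second to the first lies in $(1,c_d]$, where $c_d<\infty$ depends only on $d$. The smallest possible $c_2$ is $4/\pi$.*

Discarding everything except the leading eigenvectors thus costs a bounded factor, however small the eigenvalue gaps are relative to the noise. The planar constant is the classical weak-signal loss of a band-pass limiter (Davenport 1953).

## 7 Examples

### 7.1 Three gradient schemes

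Carmichael and Sakhanenko (2016) use three schemes. None satisfies (8), whatever the positive variances $\sigma_k^2$.

- The planar scheme is $(1,0)$, $(0,1)$, $2^{-1/2}(1,1)$. It gives $\eta_1=\eta_2=0$ and $\eta_3=1/2$, which would force $\sigma_3=0$.
- The orthogonal scheme contains the three coordinate axes, so $\eta_1=\eta_2=\eta_3=0$. The direction $b_4=2^{-1/2}(0,1,1)$ then requires both $\eta_4=0$ and $\eta_4=1/2$.
- The oblique scheme of their brain scan is $2^{-1/2}(1,0,\pm1)$, $2^{-1/2}(0,\pm1,1)$, $2^{-1/2}(\pm1,1,0)$. The pairs $(1,2)$ and $(3,4)$ give $\eta_1+\dots+\eta_4=0$. The pairs $(1,3)$ and $(2,4)$ give $1/2$ for the same sum.

Under model (4), every estimator based on Steps (i)–(iii) is therefore inconsistent for each of these schemes.

### 7.2 Size of the drift

Take the oblique scheme with $\sigma_k=\sigma$, and let $M=cI+gvv^*$ with $g>0$. In scanner coordinates, $\Gamma-(\operatorname{tr}\Gamma)I$ has uncorrelated entries if we omit the irrelevant common term. Their variances are $2\sigma^2$ on the diagonal and $\sigma^2/2$ off it. This is an isotropic covariance plus the covariance of a diagonal matrix with uncorrelated entries of variance $\sigma^2$.

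For this $M$, formula (7) reads $g^{-2}(I-vv^*)\mathbb E[\Gamma^2v-2(v^*\Gamma v)\Gamma v]$. Only the diagonal part contributes, and

$$\Delta(M)=-\frac{2\sigma^2}{g^2}\,(I-vv^*)\,(v_1^3,v_2^3,v_3^3)^* .$$

Since $Q(M)=vv^*+O(\sigma^2)$, Lemma 3 gives $v(Q(M))=v+\Delta(M)+O(\sigma^3)$. Estimated fibers are turned away from the scanner axes. For $(v_1^2,v_2^2,v_3^2)=(0.8,0.1,0.1)$ the leading term is $0.56\,\sigma^2/g^2$ radians, about two degrees when $\sigma/g=1/4$. This error does not decrease with $n$.

### 7.3 Moments and the middle eigenvector

Let $d=3$. Choose a real Schwartz function $\nu$ on $V$ that is not rotation invariant and whose Fourier transform has compact support in $\{\det\Theta\ne0\}$. All moments of $\nu$ vanish. Scale it so that $f_0(A)=\sup_{|H|=|A|}|\nu(H)|$ is a probability density. Then $f=f_0+\nu$ is a density with all the moments of the isotropic density $f_0$. By Theorem 2, the dyadic estimator is nevertheless inconsistent under $f$.

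The same example shows that the choice of the *leading* eigenvector is essential. On $V$ the middle eigenvalue is $\lambda_2(A)=\lambda(-A)-\lambda(A)$. Formula (9) below is even in $\Theta$ when $d=3$, so the Fourier transform of $\lambda_2$ vanishes off $\{\det\Theta=0\}$. Hence $\mathbb E\lambda_2(M+\Gamma^\circ)$ is the same under $f$ and $f_0$. Its gradient is the mean dyadic tensor of the middle eigenvector, which therefore commutes with $M$ under both laws. For the middle eigenvector, both Theorem 1(a) and the implication (b)$\Rightarrow$(c) of Theorem 2 are false.

## 8 Discussion and conclusion

Tensor smoothing needs no symmetry of the noise beyond a zero mean. Dyadic averaging needs isotropy of the entire law. With independent channels, all the averaging rules considered here need Gaussian noise as well. So the assumption that observed eigenvectors are centered on the fiber direction is valid for all fields only for a very small family of acquisitions. Within that family, dyadic averaging is still the less precise estimator of direction.

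Some questions remain. For losses other than the dyadic one, our characterization uses (A5). For those losses we prove that isotropic Gaussian noise makes the true direction a stationary point of the expected loss, but not that it is the global minimizer. We have not found the best $c_d$ for $d\ge3$. Finally, the results concern the additive model (2) and do not cover nonlinear tensor fits to Rician data.

## Appendix: Proofs

### Proof of Lemma 1

On $V$ we have $\lambda(A)\ge c|A|$ for some $c>0$, so the integral converges absolutely. Write $e^{-s\lambda(A)}=s\int_{\lambda(A)}^\infty e^{-st}dt$. The map $(t,A)\mapsto S=tI-A$ carries $\{t>\lambda(A)\}$ onto the positive definite cone, with $dS=\sqrt d\,dt\,dA$. Also $st+i\langle\Theta,A\rangle=\operatorname{tr}ZS$, where $Z=(s/d)I-i\Theta$. The integral therefore equals

$$sd^{-1/2}\int_{S>0}e^{-\operatorname{tr}ZS}\,dS .$$

For real positive definite $Z$, the substitution $S\mapsto Z^{-1/2}SZ^{-1/2}$ evaluates this as $s\kappa_d(\det Z)^{-(d+1)/2}$. Fix the eigenvectors of $Z$ and continue analytically in each eigenvalue to the right half-plane. $\square$

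The cone integral is classical. Gårding (1947) used it to solve equations for the determinant operator on all symmetric matrices. Theorem 1 extracts from it a statement about $\lambda$ on $V$.

### Proof of Lemma 2

We first show that, for any field satisfying (A1) and any compact $G_0\subset G$,

$$\sup_{x\in G_0,\,|w|=1}|L_n(x,w)-L(M(x),w)|\to0\quad\text{in probability}.$$

The function $L$ is jointly continuous, so the expectations converge uniformly. Next, $L_n$ is an average of $n$ independent terms. These are bounded by $Ch_n^{-d}$, have variance at most $Ch_n^{-d}$, and are Lipschitz in $(x,w)$ with constant $Ch_n^{-d-1}$. Apply Bernstein's inequality on a net of mesh $h_n^{d+2}$. The net has polynomial size and $nh_n^d/\log n\to\infty$, which proves the claim. The same argument shows that $\hat Q_n(x)\to Q(M(x))$ uniformly on $G_0$.

Now let the field be constant, so that $x(t)=a+tv$. Let $G_0$ be a closed $\delta$-neighborhood of this segment inside $G$. Since $D_\ell(M)\ne0$, the vector $v$ does not minimize $L(M,\cdot)$. Hence there is $\alpha_0>0$ such that, with probability tending to one, every minimizer $w$ of $L_n(x,\cdot)$ with $x\in G_0$ has $\angle(w,v)\ge\alpha_0$. On this event a traced curve either leaves $G_0$ or satisfies $v^*(\hat X_n(T)-a)\le T\cos\alpha_0$. Take $c=\min\{\delta,\,T(1-\cos\alpha_0)\}$. $\square$

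### Proof of Lemma 3

(a) When $\varepsilon|\Gamma|$ is below a constant depending on $M$, the leading eigenvector of $M+\varepsilon\Gamma$ is proportional to $e_1+y$ with $y\perp e_1$. Second order perturbation theory (Kato 1980) gives

$$y_k=\varepsilon\frac{\Gamma_{1k}}{g_k}+\varepsilon^2\bigg(\sum_{j\ge2}\frac{\Gamma_{1j}\Gamma_{jk}}{g_jg_k}-\frac{\Gamma_{11}\Gamma_{1k}}{g_k^2}\bigg)+O(\varepsilon^3|\Gamma|^3).$$

Since $\ell$ is even and smooth, the integrand in (6) is $\ell''(0)y+O(|y|^3)$. That integrand is bounded, so its expansion with remainder $O(\varepsilon^3|\Gamma|^3)$ also holds when $\varepsilon|\Gamma|$ exceeds the constant. Take expectations and use $\mathbb E\Gamma=0$.

(b) Under (3), each expectation in (7) is the covariance of two orthogonal linear forms on $V$, so it vanishes.

Conversely, suppose $\Delta\equiv0$ and fix an orthonormal frame. The quantity $g_ke_k^*\Delta$ is a linear form in $(1/g_2,\dots,1/g_d)$ that vanishes on an open set. All its coefficients are therefore zero. The frame and its order are arbitrary, so in every frame and for distinct $i,j,k$,

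$$\mathbb E[(\Gamma_{jj}-\Gamma_{ii})\Gamma_{ij}]=0,\qquad\mathbb E[\Gamma_{ij}\Gamma_{jk}]=0 .$$

Rotating the frame in the plane $(1,2)$, $(1,j)$ or $(2,j)$, where $j\ge3$, changes $\Gamma_{12}$ at the rate $\Gamma_{22}-\Gamma_{11}$, $\Gamma_{j2}$ or $\Gamma_{1j}$, respectively. Other coordinate rotations and sign changes leave $\Gamma_{12}^2$ fixed. Hence $\mathbb E\Gamma_{12}^2$ has the same value $\tau^2$ in all frames.

The quadratic form $\operatorname{Var}\langle H,\Gamma\rangle-2\tau^2|H|^2$ thus vanishes at $e_ie_j^*+e_je_i^*$ in every frame. Rotating by $\pi/4$ shows that it vanishes at $e_ie_i^*-e_je_j^*$. Put $H_i=e_ie_i^*-e_de_d^*$. The form vanishes at all $H_i$ and all $H_i-H_j$, so by polarization it vanishes on their span. Every element of $V$ lies in this span for some frame. $\square$

The last paragraph also shows that every rotation invariant quadratic form on $V$ is a multiple of $|H|^2$.

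### Proof of Lemma 4

For an integer $k\ge1$ and $r>0$, let

$$m_k(r)=\int_{-\pi}^{\pi}\ell'\big(\tfrac12\arg(1+re^{i\phi})\big)\,e^{-ik\phi}\,d\phi .$$

This function is continuous by dominated convergence, and $|m_k(r)|\le C\min(r,1)$. Since $\arg(1+e^{i\phi})=\phi/2$, integration by parts gives

$$m_k(1)=-2i\int_0^\pi\ell'(\phi/4)\sin k\phi\,d\phi=-\frac{i}{2k}\int_0^\pi\big(\cos k\phi-(-1)^k\big)\,\ell''(\phi/4)\,d\phi .$$

The last integrand has constant sign and is nonzero for small $\phi>0$. So $m_k(1)\ne0$. The Mellin transform $\tilde m_k(\zeta)=\int_0^\infty m_k(r)r^{-\zeta-1}dr$ is therefore analytic and not identically zero in the strip $0<\operatorname{Re}\zeta<1$.

Write $\gamma=|\gamma|e^{i\omega}$ and $1/z=se^{i\phi}$. Multiply the hypothesis by $e^{-ik\phi}$ and integrate in $\phi$. This yields $\mathbb E[e^{ik\omega}m_k(s|\gamma|)]=0$ for all $s>0$. Now integrate against $s^{-\zeta-1}ds$. Fubini's theorem applies because $\mathbb E|\gamma|^{\operatorname{Re}\zeta}<\infty$, and it gives

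$$\tilde m_k(\zeta)\,\mathbb E\big[e^{ik\omega}|\gamma|^\zeta\big]=0 .$$

The second factor is analytic, so it vanishes in the strip. By dominated convergence it also vanishes on the imaginary axis. Conjugation covers negative $k$. Thus $\mathbb Ee^{ik\omega+it\log|\gamma|}=0$ for all integers $k\ne0$ and all real $t$. This says that $\omega$ is uniform and independent of $|\gamma|$. $\square$

### Proof of Theorem 1

(a) We have $0\le(1-e^{-s\lambda})/s\le\lambda$ on $V$, so this quotient tends to $\lambda$ as a tempered distribution when $s\downarrow0$. The Fourier transform of a constant is supported at the origin. On the open set $\Omega=\{\Theta\in V:\det\Theta\ne0\}$, Lemma 1 therefore gives

$$\hat\lambda(\Theta)=-\kappa_d\prod_{j=1}^d(-i\theta_j)^{-(d+1)/2}. \tag{9}$$

This equals $|\det\Theta|^{-(d+1)/2}$ times a nonzero factor that depends only on the signature of $\Theta$. So $\hat\lambda$ is smooth and has no zeros on $\Omega$.

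Let $\chi$ be a Schwartz function with $\hat\chi\in C_c^\infty(\Omega)$. Define a Schwartz function $\varphi$ by $\hat\varphi=\hat\chi/\hat\lambda$. Then $\lambda*\varphi=\chi$ and $\int\varphi=0$. By Fubini's theorem,

$$\mathbb E\chi(\Gamma^\circ)=\int_VF(-A)\,\varphi(A)\,dA .$$

The right side is unchanged when a constant is added to $F$. As $\chi$ varies, the left side determines the characteristic function of $\Gamma^\circ$ on $\Omega$. This set is dense, so the law is determined. The assertion about $Q$ follows from (5).

(b) Now $k$ is an integer, and $\partial$ acts on Fourier transforms as multiplication by $i\Theta$. Lemma 1 says that

$$\det\big(\tfrac sdI-\partial\big)^k\,e^{-s\lambda}=s\kappa_d\,\delta_0 .$$

The same operator sends the constant $1$ to $(s/d)^{dk}=o(s)$. Subtract, divide by $s$, and let $s\downarrow0$. We obtain $-\det(-\partial)^k\lambda=\kappa_d\delta_0$, which is the stated identity because $d$ is odd. Convolution with the law of $-\Gamma^\circ$ gives the formula for $f$. $\square$

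### Proof of Theorem 2

Step 1: *(a) implies (b).* The dyadic drift is $2(I-vv^*)Q(M)v$. If (b) fails, Lemma 2 gives inconsistency for a constant field.

Step 2: *(b) implies (c).* Let $\Lambda$ be diagonal with entries $\lambda_1>\dots>\lambda_d$ in the standard basis $e_1,\dots,e_d$. Put $J_k=e_ke_1^*-e_1e_k^*$, so that

$$J_k\Lambda-\Lambda J_k=g_k(e_1e_k^*+e_ke_1^*).$$

Define $\Phi(R)=F(R\Lambda R^*)$ on $SO(d)$. By (5) and (b),

$$\frac d{dt}\Phi(Re^{tJ_k})\Big|_{t=0}=2g_k\,(Re_k)^*\,Q(R\Lambda R^*)\,Re_1=0$$

for every $R$. So $\Phi$ is invariant under right multiplication by rotations in the planes $(1,k)$. Conjugating such a rotation by a quarter turn in the plane $(1,j)$ gives a rotation in the plane $(j,k)$. These rotations therefore generate $SO(d)$, and $\Phi$ is constant.

The orbits of $\Lambda$ under $SO(d)$ and $O(d)$ coincide. By continuity, $F(RMR^*)=F(M)$ for all symmetric $M$ and all orthogonal $R$. Equivalently, $\Gamma$ and $R^*\Gamma R$ have the same function $F$. Theorem 1(a) gives (c).

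Step 3: *Under (c), $v(M)$ is the simple leading eigenvector of $Q(M)$.* Work in an eigenbasis of $M$. As in Fan et al. (2019), invariance under changes of coordinate signs makes $Q(M)$ diagonal. Call its entries $p_1,\dots,p_d$.

Let $M'$ be $M$ with the diagonal entries $1$ and $k$ interchanged. By isotropy, $Q(M')$ is $Q(M)$ with the same interchange. Put $A=M+\Gamma$ and $A'=M'+\Gamma$, with leading eigenvectors $u$ and $u'$. Then

$$\begin{aligned}2g_k(p_1-p_k)&=\langle Q(M)-Q(M'),\,M-M'\rangle\\&=\mathbb E\big[(u^*Au-u'^*Au')+(u'^*A'u'-u^*A'u)\big].\end{aligned}$$

Both differences are nonnegative, and almost surely they vanish only if $u=\pm u'$. In that case $u$ is an eigenvector of $A-A'=g_k(e_1e_1^*-e_ke_k^*)$, so it has a zero coordinate. This has probability zero. Hence $p_1>p_k$.

Step 4: *(c) implies (a).* On a compact neighborhood of the fiber, the leading eigenvalue gap of $Q(M(x))$ is continuous and positive. We showed in the proof of Lemma 2 that $\hat Q_n\to Q(M(\cdot))$ uniformly there. So, with probability tending to one, $v(\hat Q_n)$ is a $C^1$ line field on that neighborhood. Its uniform distance $\epsilon_n$ from $v(M(\cdot))$ tends to zero in probability.

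Take $\delta>0$ small. As long as $|\hat X_n(t)-x(t)|\le\delta$, continuity keeps the two orientations matched, and

$$|\hat X_n'(t)-x'(t)|\le\epsilon_n+C|\hat X_n(t)-x(t)| .$$

Gronwall's inequality bounds the distance by $\epsilon_nTe^{CT}$. With probability tending to one this is less than $\delta$, so the curve exists and obeys the bound on all of $[0,T]$. $\square$

### Proof of Theorem 3

If $\Gamma^\circ$ is Gaussian and satisfies (3), it is isotropic. Changing the sign of $e_k$ in an eigenbasis of $M$ then shows that $e_k^*D_\ell(M)=0$ for every $k\ge2$.

Suppose conversely that $D_\ell\equiv0$.

Step 1: *Covariance.* Since $v(M+\varepsilon\Gamma)=v(M/\varepsilon+\Gamma)$, the drift also vanishes for the noise $\varepsilon\Gamma$. Lemma 3 gives (3).

Step 2: *Reduction to a plane.* Fix an orthonormal frame and let $E=\operatorname{span}(e_1,e_2)$. Put

$$z(A)=\tfrac12(A_{11}-A_{22})+iA_{12},\qquad\gamma=z(\Gamma).$$

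The variable $\gamma$ has a density because $z$ maps $V$ onto $\mathbb C$. A symmetric $2\times2$ matrix with $z(A)\ne0$ has its leading eigenvector at the angle $\frac12\arg z(A)$.

Given $z\ne0$, choose a symmetric matrix $M_0$ on $E$ with $z(M_0)=z$. Let $M_t$ be block diagonal with blocks $M_0$ and $-tI_{d-2}$. For large $t$ we have $v(M_t)=v(M_0)$. Let $u_t=v(M_t+\Gamma)$, and let $\Gamma_E$ be the compression of $\Gamma$ to $E$. Then

$$\lambda(M_0+\Gamma_E)\le u_t^*(M_t+\Gamma)u_t .$$

This inequality forces the component of $u_t$ in $E^\perp$ to tend to zero as $t\to\infty$. It also shows that every limit point of $u_t$ is a leading eigenvector of $M_0+\Gamma_E$. Almost surely, then, $u_t$ converges up to sign to the vector of $E$ at the signed angle $\frac12\arg(1+\gamma/z)\in(-\pi/2,\pi/2)$ from $v(M_0)$.

Dominated convergence in $D_\ell(M_t)=0$ gives the hypothesis of Lemma 4. Hence $\gamma$ is rotation invariant.

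Step 3: *Gaussianity.* We use an argument of Darmois–Skitovich type. Fix $k_0$ with $A_{k_0}\ne0$ and choose the frame so that $z(A_{k_0})\ne0$. Write $\gamma=\sum_kc_k\xi_k$, where $c_k=z(A_k)$, keeping only the $q$ terms with $c_k\ne0$.

On a small disc around the origin, let $W$ be the continuous logarithm of the characteristic function of $\gamma$, with $W(0)=0$. It is radial. By independence it is a sum of $q$ continuous functions, the $k$th of which is constant in the direction $ic_k$. The product of the corresponding directional derivatives annihilates $W$ as a distribution. Since $W$ is radial, so does every rotation of this operator. In a complex coordinate $\zeta$ on the disc,

$$\prod_k\big(e^{i\phi}c_k\partial_\zeta-e^{-i\phi}\bar c_k\partial_{\bar\zeta}\big)W=0\qquad\text{for all }\phi .$$

The coefficients of $e^{\pm iq\phi}$ give $\partial_\zeta^qW=\partial_{\bar\zeta}^qW=0$. All derivatives of order $2q$ therefore vanish, and $W$ is a polynomial.

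We now use three classical facts (Lukacs 1970):

- A characteristic function that agrees near zero with an entire function agrees with it everywhere.
- A characteristic function that is the exponential of a polynomial is Gaussian (Marcinkiewicz).
- Independent summands of a Gaussian variable are Gaussian (Cramér).

The first two show that $\operatorname{Re}(\gamma/c_{k_0})$ is Gaussian, and the third shows that $\xi_{k_0}$ is Gaussian. As $k_0$ was arbitrary, $\Gamma^\circ$ is Gaussian.

The last assertion of the theorem follows from Lemma 2. $\square$

### Proof of Corollary 1

Model (4) is a linear regression with intercept $d^{-1}\operatorname{tr}M$ and slope $M^\circ$. The common term affects only the intercept, so we omit it.

(a) Let $\bar P=N^{-1}\sum_kP_k$. The covariance of the fitted slope is proportional to the inverse of the quadratic form $\sum_k\langle P_k-\bar P,H\rangle^2$ on $V$. Hence (3) holds exactly when this form is rotation invariant.

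If it is invariant, then so is its contraction $N^{-1}\sum_k(P_k-\bar P)^2=\bar P-\bar P^2$, which must be a multiple of $I$. Two distinct eigenvalues of $\bar P$ would then sum to one. This is impossible for $d\ge3$, because $\bar P$ is positive definite with trace one. So $\bar P=I/d$, and

$$N^{-1}\sum_k\langle P_k,A\rangle^2=c\,|A^\circ|^2+d^{-2}(\operatorname{tr}A)^2$$

for a constant $c$. Taking $A=ww^*$ gives the design condition. Conversely, the design condition and polarization make $\sum_kb_k^{\otimes4}$ invariant, and with it $\bar P$ and the form.

(b) Here the $P_k$ are a basis and the fit interpolates the data. A matrix $H=\sum_kc_kP_k$ is traceless exactly when $\sum_kc_k=0$. Moreover,

$$\operatorname{Var}\langle H,\Gamma\rangle=\sum_kc_k^2\sigma_k^2,\qquad|H|^2=\sum_{k,l}c_kc_l(b_k^*b_l)^2 .$$

A quadratic form vanishes on $\{\sum_k c_k=0\}$ exactly when its matrix has entries of the form $\eta_k+\eta_l$. This proves (8). For equal variances, (8) is solvable exactly when all $(b_k^*b_l)^2$ with $k\ne l$ coincide. Six equiangular lines in $\mathbb R^3$ are the diagonals of a regular icosahedron (Haantjes 1948).

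(c) We have $\Gamma^\circ=\varepsilon\sum_ke^{b_k^*Mb_k}\xi_kA_k$. The $A_k$ depend only on the scheme, span $V$, and coincide for repeated gradient lines. By Lemma 3(a) it is enough to show that

$$\sum_ke^{2b_k^*Mb_k}\,\Delta^{(k)}(M)\ne0$$

for almost every $M$, where $\Delta^{(k)}$ is (7) for the noise $\xi_kA_k$. The squared norm of this sum is real analytic on the connected set of positive definite matrices with distinct eigenvalues. So we need only exclude that it vanishes identically.

Suppose it does. For $M$ in a dense set, different gradient lines give different values $b_k^*Mb_k$. Replace such an $M$ by $tM$, $t>0$. Each $\Delta^{(k)}$ is homogeneous of degree $-2$, so linear independence of exponentials gives $\Delta^{(k)}(M)=0$ for every $k$. By continuity and Lemma 3(b), $\langle A_k,H\rangle^2$ is a multiple of $|H|^2$ on $V$. Since $\dim V\ge2$, every $A_k$ is zero, a contradiction. $\square$

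### Proof of Proposition 1

Step 1: *Limits.* The map $Q$ is smooth, being a Gaussian convolution of a bounded function. Both $\hat M_n(x)$ and $\hat Q_n(x)$ thus have bias $O(h_n^2)=o((nh_n^d)^{-1/2})$. By Lyapunov's theorem they are asymptotically normal, with covariance $\int K^2$ times the second moment tensor of the response.

At a diagonal matrix, the differential of the $k$th coordinate of $v$ is the $(1,k)$ entry divided by the eigenvalue gap. The delta method gives the two variances. Cross terms vanish by sign symmetry.

Step 2: *Lower bound.* By scaling, take $\tau=1$, and write $g=g_k$. Changing $\Gamma$ by a multiple of $I$, we may assume that its entries on and above the diagonal are independent Gaussians, of variance 2 on the diagonal and 1 off it. The ratio is

$$\mathcal R=\frac{g^2\,\mathbb Eu_1^2u_k^2}{(p_1-p_k)^2}.$$

Differentiate $Q(RMR^*)=RQ(M)R^*$ along $R=e^{tJ_k}$. This shows that the derivative of $Q_{1k}$ in the direction $e_1e_k^*+e_ke_1^*$ is $(p_1-p_k)/g$. Differentiating the Gaussian density shows that the same derivative is $\mathbb E[\Gamma_{1k}u_1u_k]$. The Cauchy–Schwarz inequality gives $\mathcal R>1$, with strictness because $u_1u_k$ is bounded.

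Step 3: *Upper bound.* Let $A=M+\Gamma$. From $(\lambda(A)-\lambda_k)u_k=(\Gamma u)_k$ and $|\lambda(A)-\lambda_1|\le|\Gamma|$ we get $g|u_k|\le2|\Gamma|$. Hence

$$\mathbb Eu_1^2u_k^2\le p_k\le4\,\mathbb E|\Gamma|^2/g^2 .$$

Also $p_1\ge1/d$ by Theorem 2. Put $g_0^2=8d\,\mathbb E|\Gamma|^2$. For $g\ge g_0$ it follows that $\mathcal R\le16d^2\,\mathbb E|\Gamma|^2$.

For $g\le g_0$, put $\rho=g/2$ and $z=\frac12(A_{11}-A_{kk})+iA_{1k}$. Then $z-\rho$ has the standard planar normal density $\varphi$, and $z$ is independent of the orthogonal component of $A$. The law of that component is invariant under rotations of the plane $(1,k)$. Thus $\mathbb E[\lambda(A)\mid z]=\psi(|z|)$, where $\psi$ is convex and nondecreasing.

Compression to the plane $(1,k)$ gives $\psi(r)\ge\lambda_1-\rho+r$, while $\psi(0)\le\lambda_1+\mathbb E|\Gamma|$. By convexity, $\psi'(r)\ge1/2$ for almost every $r\ge g_0+2\mathbb E|\Gamma|$. Now differentiate $F$ in the direction $e_1e_1^*-e_ke_k^*$:

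$$p_1-p_k=\int_{\operatorname{Re}z>0}\psi'(|z|)\,\frac{\operatorname{Re}z}{|z|}\,\big[\varphi(z-\rho)-\varphi(z+\rho)\big]\,dz .$$

The bracket is at least $2\rho\,(\operatorname{Re}z)\,e^{-\rho^2/2}\varphi(z)$. So $p_1-p_k\ge cg$, with $c>0$ depending only on $d$, and $\mathcal R\le c^{-2}$.

Step 4: *The plane.* For $d=2$ and $\theta=\arg z$ we have $\mathcal R=\rho^2\,\mathbb E\sin^2\theta/(\mathbb E\cos\theta)^2$. Put $t=\rho^2/4$. The classical moments of the phase of a shifted complex Gaussian variable (Middleton 1960) are

$$\mathbb E\cos j\theta=\sqrt{\pi t/2}\;e^{-t}\big(I_{(j-1)/2}(t)+I_{(j+1)/2}(t)\big),$$

where $I_\nu$ is the modified Bessel function. The cases $j=1,2$ give

$$\mathcal R=\frac2\pi\cdot\frac{1-e^{-2t}}{U(t)},\qquad U(t)=te^{-2t}\big(I_0(t)+I_1(t)\big)^2 .$$

The relations $I_0'=I_1$ and $I_1'=I_0-I_1/t$ yield

$$U'=e^{-2t}(I_0^2-I_1^2),\qquad(I_0^2-I_1^2)'=2I_1^2/t\ge0 .$$

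Since $I_0^2-I_1^2=1$ at zero, $U(t)\ge(1-e^{-2t})/2$, and the two sides are asymptotically equal as $t\to0$. Hence $\sup\mathcal R=4/\pi$. $\square$

## References

Basser PJ, Pajevic S (2000) Statistical artifacts in diffusion tensor MRI (DT-MRI) caused by background noise. Magn Reson Med 44:41–50

Batchelor PG, Atkinson D, Hill DLG, Calamante F, Connelly A (2003) Anisotropic noise propagation in diffusion tensor MRI sampling schemes. Magn Reson Med 49:1143–1151

Carmichael O, Sakhanenko L (2016) Integral curves from noisy diffusion MRI data with closed-form uncertainty estimates. Stat Inference Stoch Process 19:289–319

Davenport WB (1953) Signal-to-noise ratios in band-pass limiters. J Appl Phys 24:720–727

Fan J, Wang D, Wang K, Zhu Z (2019) Distributed estimation of principal eigenspaces. Ann Stat 47:3009–3031

Garber D, Shamir O, Srebro N (2017) Communication-efficient algorithms for distributed stochastic principal component analysis. In: Proceedings of ICML 2017

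Gårding L (1947) The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals. Ann Math 48:785–826

Gasbarra D, Pajevic S, Basser PJ (2017) Eigenvalues of random matrices with isotropic Gaussian noise and the design of diffusion tensor imaging experiments. SIAM J Imaging Sci 10:1511–1548

Goodlett C, Fletcher PT, Lin W, Gerig G (2007) Quantification of measurement error in DTI: theoretical predictions and validation. In: Proceedings of MICCAI 2007

Haantjes J (1948) Equilateral point-sets in elliptic two- and three-dimensional spaces. Nieuw Arch Wiskd 22:355–362

Jones DK (2003) Determining and visualizing uncertainty in estimates of fiber orientation from diffusion tensor MRI. Magn Reson Med 49:7–12

Kato T (1980) Perturbation theory for linear operators. Springer, New York

Koltchinskii V (1997) M-estimation, convexity and quantiles. Ann Stat 25:435–477

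Koltchinskii V, Sakhanenko L, Cai S (2007) Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. Ann Stat 35:1576–1607

Konen D (2025) PDE characterization of geometric distribution functions and quantiles. Bernoulli 31

Lukacs E (1970) Characteristic functions, 2nd edn. Griffin, London

Middleton D (1960) An introduction to statistical communication theory. McGraw-Hill, New York

Oh S, Sakhanenko L (2026) Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854

Wong RKW, Lee TCM, Paul D, Peng J (2016) Fiber direction estimation, smoothing and tracking in diffusion MRI. Ann Appl Stat 10:1137–1156
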